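# A Randomized Strongly Polynomial Algorithm for Convex Closures and Column Generation with Small Integer Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with $n$ equations whose columns are integer vectors with entries in $[-U,U]$. The costs and the right-hand side are arbitrary real numbers. The columns are accessible only through an oracle that returns one of minimum reduced cost. Given any upper bound on the absolute values of the costs, a Las Vegas algorithm finds exact primal and dual optima with an expected number of oracle calls and arithmetic operations polynomial in $n$ and $U$. In particular, the convex closure of an arbitrary set function can be evaluated in randomized strongly polynomial time from such an oracle and bound. Deterministic algorithms need exponentially many calls even for $U=1$, and randomized ones need $\Omega(U)$ calls even in fixed dimension. For M-convex functions given by value oracles, randomization can be avoided. We solve the M-convex submodular flow problem in deterministic strongly polynomial time when the boundary cost is a convolution, with arbitrary multiplicities, of M-convex functions on polynomially bounded boxes.

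**Key words.** strongly polynomial algorithm; column generation; convex closure; discrete convex function; submodular flow

## 1 Introduction

Iwata, Moriguchi and Murota [15] gave a capacity scaling algorithm for the M-convex submodular flow problem, and thereby for the Fenchel-type duality of discrete convex analysis [21]. Its running time depends on the logarithms of both the capacities and the costs. They raised the question of strong polynomiality and answered it negatively, using a lower bound of Hochbaum [13]. That lower bound, however, rests on unknown functions with very long domains. It says nothing about a cost assembled from many copies of a few functions with small domains, as in a market with a few types of consumers and many consumers of each type.

The basic task in that setting is to evaluate the convex closure of a function $f$ on $\{0,1\}^n$ at a real point $x$. This is a linear program with exponentially many 0-1 columns, real costs and a real right-hand side. Its pricing problem is to minimize $f$ minus a linear function. Linear programs of this form arise whenever column generation is used, for example in combinatorial auctions [22] and multimarginal optimal transport [1].

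The known general methods do not give a strongly polynomial bound. The algorithm of Tardos [24] is independent of the costs and the right-hand side, but it needs the columns explicitly. The ellipsoid method [12] works with an oracle, and the preprocessing of Frank and Tardos [10] removes its dependence on $x$. The dependence on the values of $f$ remains, since there are too many of them to preprocess. It also remains in the exact oracle algorithm of Dadush, Végh and Zambelli [7], whose condition number involves these values. Cutting-plane algorithms for Walrasian prices and for closures of M-convex functions are given in [23] and [18]. Strongly polynomial algorithms are known for related special problems, such as membership in matroid polytopes [5] and valuated matroid intersection [20].

This paper removes the dependence on the values, with no structural assumption on $f$. Suppose that the domain of $f$ lies in $[-U,U]^n\cap\mathbf Z^n$, and that a pricing oracle and a bound $K$ on $|f|$ are given. We solve the closure problem exactly with an expected number of operations polynomial in $n$ and $U$, whatever $x$ and $K$ are (Theorem 4.6). This yields a randomized oracle version of Tardos's theorem for matrices with small entries (Corollary 4.7). The polynomial has high degree, and we do not optimize it.

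The difficulty is that the reduced costs can occupy exponentially many different orders of magnitude. A method that only skips the empty scales is therefore too slow. Our algorithm samples columns at randomly perturbed prices, interpolates their costs, and jumps to a scale below the largest reduced cost in the sample. A potential function shows that polynomially many jumps suffice. The analysis borrows the isolation lemma [19, 16] in its winner-gap form [2], a sampling argument of the kind used by Clarkson [4], and the determinant potential of rescaling algorithms such as [8].

Two further results complete the picture. First, for M-convex functions with value oracles there is a deterministic algorithm. It solves the M-convex submodular flow problem with arbitrary multiplicities, capacities and costs in time polynomial in the size of the graph, the number of types and $U$ (Theorem 5.3). Second, no deterministic algorithm of this kind exists in general, even when $f$ comes from a monotone submodular valuation (Theorem 6.1). With a pricing oracle alone, the dependence on $U$ cannot be made logarithmic either (Theorem 6.2).

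Section 2 states the problem and removes degeneracy. Section 3 gives two deterministic procedures, which Section 4 uses in the randomized algorithm. Section 5 treats M-convex submodular flows, and Section 6 proves the lower bounds.

## 2 Convex Closure Problem

### 2.1 Columns and Prices

Let $U$ be a positive integer. Let $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain $\operatorname{dom}f\subseteq[-U,U]^n$, whose members we call *columns*. For a *price* $p\in\mathbf R^n$, put $f[-p](a)=f(a)-\langle p,a\rangle$. The *pricing oracle* $\mathrm{Price}(p)$ returns a minimizer $a$ of $f[-p]$ together with $f(a)$. It may break ties arbitrarily.

The input also contains a point $x\in\mathbf R^n$ and a number $K$ with $|f(a)|\le K$ for all columns. Without some such bound, a missing column could not be distinguished from a very expensive one.

**Convex closure problem CCP**

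$$\text{Minimize }\sum_a\lambda_af(a)\quad\text{subject to}\quad\sum_a\lambda_aa=x,\quad\sum_a\lambda_a=1,\quad\lambda\ge0 .$$

The optimal value is denoted by $\bar f(x)$. Define the conjugate, the dual objective and the reduced cost by

$$g(p)=-\min f[-p],\qquad\varphi(p)=g(p)-\langle p,x\rangle,\qquad h_p(a)=f[-p](a)+g(p)\ge0 .$$

If $a=\mathrm{Price}(p)$, then $a-x$ is a subgradient of $\varphi$ at $p$. For a feasible problem, duality gives $\min\varphi=-\bar f(x)$. Every feasible $\lambda$ therefore satisfies

$$\sum_a\lambda_ah_p(a)=\sum_a\lambda_af(a)+\varphi(p)\ \ge\ \varphi(p)-\min\varphi. \tag{2.1}$$

A feasible $\lambda$ and a price $p$ are both optimal if and only if $h_p$ vanishes on the support of $\lambda$. To *solve* CCP is to find such a pair or to report infeasibility.

An *operation* is an addition, subtraction, multiplication, division, comparison, coin flip or oracle call. A rational number or vector is *short* if its bit length is bounded by a polynomial in $n$ and $U$. We use two classical results.

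**Theorem 2.1** ([10]). *Given $w\in\mathbf R^r$ and a positive integer $\Delta$, one can find $\bar w\in\mathbf Z^r$ such that $\langle z,w\rangle$ and $\langle z,\bar w\rangle$ have the same sign for all $z\in\mathbf Z^r$ with $\|z\|_\infty\le\Delta$. The number of operations and the bit length of $\bar w$ are polynomial in $r$ and $\log\Delta$. For rational $w$, the intermediate numbers have polynomial size.* □

The theorem is stated in [10] for rational $w$. Its only nonarithmetic step is simultaneous Diophantine approximation of a vector in $[-1,1]^r$. Polynomially many binary digits of that vector suffice for this step, and they can be found by comparisons. Hence real $w$ is allowed.

**Theorem 2.2** (ellipsoid method, [12, Section 3.2]). *Let $R>\varrho>0$ be rational. There is an algorithm that queries points $z\in\mathbf Q^n$, receives a nonzero rational vector $w_z$ for each, and on termination guarantees that*

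$$\{z'\mid\|z'\|_2\le R,\ \langle w_z,z'-z\rangle\le0\text{ for all queried }z\}$$

*contains no Euclidean ball of radius $\varrho$. Its bit complexity is polynomial in $n$ and the largest bit length of $R$, $\varrho$ and the $w_z$.* □

### 2.2 Regular Instances

Put $L=2nU$. An instance is *regular* if its columns lie in $[-L,L]^n$, the point $x$ is short, and the following hold.

**(R1)** The vectors $\pm Le_1,\dots,\pm Le_n$ are columns of known cost, and their convex hull contains $x$.

**(R2)** A short $\delta\in(0,1]$ is known with the following property. Whenever $x\in\operatorname{conv}S$ for a set $S$ of columns, $\operatorname{conv}S$ contains $x+[-\delta,\delta]^n$.

**Lemma 2.3.** *CCP reduces to one regular instance, with a number of operations polynomial in $n$ and $\log U$.*

*Proof.* We may assume $\|x\|_\infty\le U$. Let $\Delta=(n+1)!\,L^n$. It bounds every subdeterminant of a matrix with columns $(1,a)$, where $a\in[-L,L]^n\cap\mathbf Z^n$.

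Add the artificial columns $\pm Le_i$ at cost $M=(n+2)\Delta K+1$. Their convex hull has $x$ in its interior, and pricing still takes one oracle call.

We claim that if the original problem has a feasible solution $\lambda^\circ$, then no optimal $\lambda$ of the enlarged problem uses an artificial column. Otherwise, decompose $\lambda^\circ-\lambda$ conformally into circuits. One of them is negative on some artificial column and positive on none. It can be scaled to have at most $n+2$ nonzero entries, all integers of absolute value at most $\Delta$. Its cost is then at most $-M+(n+2)\Delta K<0$, which contradicts the optimality of $\lambda$. It thus suffices to solve the enlarged problem.

Apply Theorem 2.1 to $w=(1,x)$, with coordinates indexed from $0$. For $D=2\Delta$, put

$$\tilde w=D^{n+1}\bar w+(1,D,\dots,D^n).$$

For every nonzero integer $z$ with $\|z\|_\infty\le\Delta$, the integer $\langle z,\tilde w\rangle$ is nonzero. It has the sign of $\langle z,w\rangle$ whenever the latter is nonzero. In particular $\tilde w_0>0$. Define $\tilde x$ by $(1,\tilde x)=\tilde w/\tilde w_0$. The strict inequalities expressing $\|x\|_1<L$ are preserved, so $\tilde x$ satisfies (R1).

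Consider an $n$-simplex with vertices in $[-L,L]^n\cap\mathbf Z^n$. Each facet inequality has the form $\langle z,(1,y)\rangle\ge0$ with $z$ as above. If the simplex contains $\tilde x$, then every facet has slack at least $1/\tilde w_0$ at $\tilde x$, and the simplex also contains $x$. A lower-dimensional simplex with such vertices is a face of such an $n$-simplex, so it misses $\tilde x$. Carathéodory's theorem now gives (R2) for $\tilde x$, with $\delta=1/(n\Delta\tilde w_0)$.

Finally, let $(\lambda,p)$ solve the instance with $\tilde x$. A linear program with short data selects a simplex containing $\tilde x$ from the support of $\lambda$. The barycentric coordinates of $x$ in this simplex, together with $p$, solve the enlarged problem. □

In Sections 3 and 4 the instance is regular. Let $p^*$ minimize $\varphi$, and write $h=h_{p^*}$. Since $x\in\operatorname{conv}\{a\mid h(a)=0\}$, condition (R2) gives

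$$\max\{\langle c,a-x\rangle\mid h(a)=0\}\ge\delta\|c\|_1\qquad(c\in\mathbf R^n). \tag{2.2}$$

We have $\varphi(p)-\varphi(p^*)=\max_a\{\langle p-p^*,a-x\rangle-h(a)\}$, and hence

$$\delta\|p-p^*\|_1\le\varphi(p)-\varphi(p^*)\le2L\|p-p^*\|_1. \tag{2.3}$$

Thus $p^*$ is unique. Moreover, if $h(a)=0$, then

$$h_p(a)=\max_b\{\langle p-p^*,b-a\rangle-h(b)\}\le2L\|p-p^*\|_1. \tag{2.4}$$

## 3 Locating the Optimal Price

This section gives two deterministic procedures. The first improves an approximation of $p^*$ whose error bound is known. It is a standard use of the ellipsoid method.

**Lemma 3.1.** *Suppose that $r>0$ and $\|p-p^*\|_1\le r$, and let $\beta\in(0,1)$ be short. There is a procedure $\mathrm{Refine}(p,r,\beta)$ that returns $p'=p+rz$, with $z$ short and $\|p'-p^*\|_1\le\beta r$, in a number of operations polynomial in $n$ and $U$.*

*Proof.* Apply Theorem 2.2 with $R=2$ and $\varrho=\delta\beta/(2nL)$. Answer a query $z$ with $\mathrm{Price}(p+rz)-x$. This vector is short, and it is nonzero by (R2).

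By (2.3), every $z'$ in the ball of radius $\varrho$ about $(p^*-p)/r$ satisfies $\varphi(p+rz')\le\varphi(p^*)+\delta\beta r$. If no query satisfied this inequality, every cut would retain the ball. So the query with the least value of $\varphi$ satisfies it, and (2.3) gives the claim. □

The second procedure finds the order of magnitude of $\|p-p^*\|_1$ without any prior estimate. Its main step finds a column of small reduced cost on a prescribed side of $x$. Let $\kappa$ be the least integer with $2^{-\kappa}\le\delta/(4nL)$, and put $\zeta=2^{-\kappa}/(4L^2)$. For a short $c$ with $\|c\|_1=1$, let $c^{(k)}$ be obtained by rounding each entry toward zero to a multiple of $2^{-k}$.

```
Procedure: CHEAP_COLUMN(p, c)
begin
    a := a column ±L e_i with <c, a − x> ≥ 0;  k := 0;
    while k ≤ κ and h_p(a) > 0 do
    begin
        t := ζ h_p(a);  b := Price(p + t c^(k));
        if <c, b − x> ≥ 0 then a := b        [b is accepted]
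        else k := k + 1                      [b is rejected]
    end;
    return a
end
```

**Lemma 3.2.** *The procedure makes $\mathrm O(nL\kappa)$ oracle calls. It returns a column $a$ with $\langle c,a-x\rangle\ge0$ and $h_p(a)\le4L\|p-p^*\|_1/(\delta\zeta)$.*

*Proof.* The column $b$ maximizes $\langle c^{(k)},\cdot\rangle-h_p/t$, that is,

$$\langle c^{(k)},b'-b\rangle\le\bigl(h_p(b')-h_p(b)\bigr)/t\quad\text{for all columns }b'. \tag{3.1}$$

Taking $b'$ with $h_p(b')=0$ gives $h_p(b)\le2Lt<h_p(a)$. So $h_p$ decreases strictly along the accepted columns. By (3.1), the value $\langle c^{(k)},b\rangle\in2^{-k}\mathbf Z$ also decreases strictly along those accepted with the same $k$. For $k=0$ there are therefore at most $2L+1$ of them.

Let $k\ge1$. Let $b_0$ be the column rejected at stage $k-1$, and let $t_0$ be the step used for it. The first column accepted at stage $k$ has reduced cost at most $2Lt_0$. Each later one, $b$, has $h_p(b)\le4L^2\zeta t_0=2^{-\kappa}t_0$. From (3.1) for $b_0$ and from $\langle c,b_0-x\rangle<0$, we get

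$$\langle c^{(k-1)},b-x\rangle\le\langle c^{(k-1)},b_0-x\rangle+2^{-\kappa}\le(4nL+1)2^{-k}.$$

We also have $\|c^{(k)}-c^{(k-1)}\|_\infty\le2^{-k}$ and $\langle c,b-x\rangle\ge0$. Hence

$$-2nL\,2^{-k}\le\langle c^{(k)},b-x\rangle\le7nL\,2^{-k}.$$

Thus stage $k$ accepts at most $9nL+2$ columns.

Suppose that the returned column has $h_p(a)>0$. Then the last call was a rejection of some $b$, with $k=\kappa$ and $t=\zeta h_p(a)$. By (2.2), some $a^*$ has $h(a^*)=0$ and $\langle c,a^*-x\rangle\ge\delta$. Therefore

$$\delta<\langle c,a^*-b\rangle\le\langle c^{(\kappa)},a^*-b\rangle+\delta/2\le h_p(a^*)/t+\delta/2 .$$

By (2.4), $t\le4L\|p-p^*\|_1/\delta$. □

Put $\Gamma=4L/(\delta^2\zeta)$, which is short.

**Lemma 3.3.** *There is a procedure $\mathrm{Estimate}(p)$ that returns a number $r$ with*

$$\|p-p^*\|_1\le r\le\Gamma\|p-p^*\|_1$$

*in a number of operations polynomial in $n$ and $U$. If $r=0$, it also solves the instance.*

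*Proof.* Apply Theorem 2.2 with $\varrho=1/(2nL)$ and a short $R$ fixed below. Answer a query $z$ with $a-x$, where $a=\text{CHEAP\_COLUMN}(p,z/\|z\|_1)$. For $z=0$, use the direction $e_1$. In both cases $\langle a-x,z\rangle\ge0$. Let $S$ be the set of columns so obtained.

We claim that $x\in\operatorname{conv}S$. Otherwise, the system $\langle a-x,z'\rangle\le-1$ $(a\in S)$ has a solution. By Cramer's rule, it has one of norm at most $R-1$, where $R$ is short and is computable from $n$, $L$ and $x$. Every point $z'$ in the ball of radius $\varrho$ about this solution has $\langle a-x,z'\rangle\le0$ for all $a\in S$. So every cut retains the ball, a contradiction.

Return $r=\max_{a\in S}h_p(a)/\delta$. The lower bound on $r$ follows from (2.1) and (2.3), and the upper bound from Lemma 3.2. If $r=0$, write $x$ as a convex combination of $S$. This is a linear program with short data. □

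## 4 A Randomized Scaling Algorithm

### 4.1 Algorithm Outline

We use the parameters

$$\Lambda=72n^2L,\quad\varepsilon=\frac1{100\Lambda},\quad N=\frac n{\varepsilon^2},\quad\theta=\frac\varepsilon N,\quad\eta=\frac\theta\Lambda,\quad s=\eta\theta,\quad\gamma=\frac\eta{4L}.$$

These numbers and their reciprocals are polynomially bounded in $n$ and $U$. We also use the short number $G=2\Gamma\,n\cdot n!\,(2L)^n$. A *noise vector* $\omega$ has independent entries, each uniform on $\eta\mathbf Z\cap[-1,1]$.

The algorithm maintains a nonsingular matrix $C=(c_1,\dots,c_n)$ of directions, a scale $\tau>0$, and a price $p$ with

$$\|p-p^*\|_1\le\gamma\tau. \tag{4.1}$$

Each phase samples columns in the perturbed directions $\pm c_i$. If their differences do not span $\mathbf R^n$, the phase *stretches* one direction. Otherwise it interpolates their costs and *jumps* to the scale of the interpolation error. The algorithm stops as soon as a call of Estimate returns $0$.

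```
Algorithm: RANDOM_SCALING
Input: a regular instance of CCP.
Output: an optimal pair, or "failure".

begin
    p := 0;  τ := Estimate(p)/γ;  C := identity matrix;
    repeat 3Λ/s times
    begin
        draw noise vectors ω_1, ..., ω_N;
        for all i ≤ n, j ≤ N and both signs do
            a±_ij := Price(p + τ(±c_i + ω_j));
        H := span of the vectors a+_ij − a−_ij;
        if H ≠ R^n then                                      [stretch]
        begin
            find a short nonzero integer vector u orthogonal to H;
            multiply u by ±(a power of 2) so that v = C^(-1) u has
                1/2 ≤ v_i = ||v||_∞ ≤ 1 for some i;
            c_i := c_i + s u;  τ' := τ/2
        end
        else                                                 [jump]
        begin
            choose n pairs (i,j) with linearly independent differences;
            solve <q, a+_ij − a−_ij> = f(a+_ij) − f(a−_ij) on these pairs;
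            r := Estimate(q);  τ' := min{τ/2, r/G}
        end;
        if τ' = τ/2 then p := Refine(p, γτ, 1/2)
        else p := Refine(q, r, γ/G);
        τ := τ'
    end;
    return "failure"
end
```

Lemmas 3.1 and 3.3 show that (4.1) always holds and that any pair returned is optimal.

Consider a jump, and let $m^*$ be the largest value of $h$ on the sampled columns. The chosen pairs satisfy $\langle q-p^*,a^+_{ij}-a^-_{ij}\rangle=h(a^+_{ij})-h(a^-_{ij})$. Cramer's rule gives $\|q-p^*\|_1\le n\cdot n!\,(2L)^nm^*$. Hence a jump either stops the algorithm or gives

$$0<\tau'\le m^*/2. \tag{4.2}$$

### 4.2 Progress in One Phase

The quantities in this subsection are used only in the analysis. For a column $a$ and a direction $c$, define

$$\psi_\tau(a,c)=\langle c,a-x\rangle-h(a)/\tau,\qquad\Phi_\tau(c)=\max_a\psi_\tau(a,c).$$

The function $\Phi_\tau$ is convex, and it is nonnegative by (2.2). It does not increase when $\tau$ decreases. Our potential $Z$ is given by

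$$P=\mathbf E_\omega\sum_{i=1}^n\bigl(\Phi_\tau(c_i+\omega)+\Phi_\tau(-c_i+\omega)\bigr),\qquad Z=P-\ln|\det C|+n\ln(2n).$$

Put $w_i=\Phi_\tau(c_i)+\Phi_\tau(-c_i)$. The noise has mean zero, so Jensen's inequality gives $\sum_iw_i\le P$.

**Lemma 4.1.** *We always have $Z\ge P/2+1$. Initially, $Z\le\Lambda/8$.*

*Proof.* By (R2), there are affinely independent columns $a_0,\dots,a_n$ on which $h$ vanishes. The matrix $A=(a_1-a_0,\dots,a_n-a_0)$ is integral and nonsingular. Row $i$ of $C^\top A$ has entries of absolute value at most $w_i$. Hence

$$|\det C|\le|\det C^\top A|\le\prod_i nw_i.$$

Since $\ln w\le w/2+\ln2-1$, we get $\ln|\det C|\le P/2+n\ln(2n)-n$. This proves the first claim.

Initially $\|\pm c_i+\omega\|_1\le2n$, and $\Phi_\tau(c)\le2L\|c\|_1$ always holds. So $Z\le8n^2L+n\ln(2n)\le9n^2L=\Lambda/8$. □

Fix the state at the beginning of a phase. Let $a_i^\pm(\omega)$ be the lexicographically first maximizer of $\psi_\tau(\cdot,\pm c_i+\omega)$. Call $\omega$ *clean* if, in each of these $2n$ maximizations, every other column is worse by at least $\eta$. The next lemma is the isolation argument of [19, 16, 2].

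**Lemma 4.2.** *A noise vector is clean with probability at least $1-\theta/12$. If $\omega_j$ is clean, then $a^\pm_{ij}=a^\pm_i(\omega_j)$ for all $i$.*

*Proof.* Fix one of the $2n$ directions, and let $c$ be its sum with $\omega$. Suppose that $a$ is a maximizer and that $b\ne a$ is worse by less than $\eta$. Choose $l$ with $a(l)\ne b(l)$.

As a function of the coordinate $c(l)$ alone, $\Phi_\tau$ is convex and piecewise linear with at most $2L$ breakpoints. They are determined by the other coordinates. One of them lies within distance $\eta$ of $c(l)$. Indeed, otherwise $\Phi_\tau$ would agree with $\psi_\tau(a,\cdot)$ on that whole interval, whereas $b$ is better than $a$ at one endpoint.

For a fixed $l$, this event has probability at most $2L\cdot3\cdot\eta/2$. Summing over coordinates and directions gives $6n^2L\eta=\theta/12$.

The call $\mathrm{Price}(p+\tau c)$ maximizes $\psi_\tau(a,c)+\langle p-p^*,a\rangle/\tau$. By (4.1), the second term varies by at most $2L\gamma=\eta/2$ over the columns. This proves the second claim. □

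Let $m(\omega)$ be the largest value of $h$ on the columns $a_i^\pm(\omega)$. Let $H(\omega)$ be the span of the vectors $a^+_i(\omega)-a^-_i(\omega)$. Call the sample $\omega_1,\dots,\omega_N$ *good* if the following hold, where $\omega$ is a fresh noise vector.

**(A)** Every $\omega_j$ is clean.

**(B)** $\Pr_\omega[\,m(\omega)\ge\max_jm(\omega_j)\,]\ge\theta$.

**(C)** $\Pr_\omega[\,H(\omega)\not\subseteq\sum_jH(\omega_j)\,]\le\varepsilon$.

Under (A), we have $m^*=\max_jm(\omega_j)$ and $H=\sum_jH(\omega_j)$.

**Lemma 4.3.** *The sample is good with probability at least $1-3\varepsilon$.*

*Proof.* Condition (A) fails with probability at most $N\theta/12\le\varepsilon$.

If (B) fails, then some $m(\omega_j)$ is a value $y$ with $\Pr[m(\omega)\ge y]<\theta$. These values have total probability less than $\theta$. So (B) fails with probability at most $N\theta=\varepsilon$.

Among $N+1$ subspaces of $\mathbf R^n$, at most $n$ are not contained in the sum of the others. By symmetry, the probability in (C) has expectation at most $n/(N+1)\le\varepsilon^2$. By Markov's inequality, (C) fails with probability at most $\varepsilon$. □

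**Lemma 4.4.** *A jump that does not stop the algorithm never increases $Z$. If the sample is good, it decreases $Z$ by at least $s/2$.*

*Proof.* The matrix $C$ is unchanged and $\tau'\le\tau/2$, so no term of $P$ increases.

Let the sample be good. With probability at least $\theta/2$, a fresh $\omega$ is clean and has $m(\omega)\ge m^*$. For such an $\omega$, one of the directions $c=\pm c_i+\omega$ has a maximizer $a$ with $h(a)\ge m^*\ge2\tau'$, by (4.2). Then

$$\psi_{\tau'}(a,c)\le\psi_\tau(a,c)-\frac{h(a)}{2\tau'}\le\Phi_\tau(c)-1 .$$

Every other column $b$ has $\psi_{\tau'}(b,c)\le\Phi_\tau(c)-\eta$, because $\omega$ is clean. Hence $\Phi_{\tau'}(c)\le\Phi_\tau(c)-\eta$. It follows that $P$ decreases by at least $\eta\theta/2=s/2$. □

**Lemma 4.5.** *Suppose that $P\le\Lambda$. A stretch increases $Z$ by at most $2s\Lambda$. If the sample is good, it decreases $Z$ by at least $0.29s$.*

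*Proof.* The determinant is multiplied by $1+sv_i\ge1+s/2$. So $\ln|\det C|$ increases by at least $s/3$.

Every column $b$ satisfies $|\langle c_l,b-x\rangle|\le w_l+h(b)/\tau$ for each $l$. Since $u=Cv$ and $\|v\|_\infty\le1$, it follows that $|\langle u,b-x\rangle|\le\Lambda+nh(b)/\tau$. Using $sn\le1$, we obtain for every $c$

$$\psi_{\tau/2}(b,c\pm su)=\psi_\tau(b,c)\pm s\langle u,b-x\rangle-h(b)/\tau\le\psi_\tau(b,c)+s\Lambda. \tag{4.3}$$

Only the two terms of $P$ that involve $c_i$ can increase. By (4.3), their sum increases by at most $2s\Lambda$ for each $\omega$. This proves the first claim.

Now let $\omega$ be clean with $H(\omega)\subseteq H$. We show that the sum of these two terms does not increase. Let $b^+$ and $b^-$ be maximizers for the two new terms.

- If $(b^+,b^-)=(a^+_i(\omega),a^-_i(\omega))$, the increase is at most $s\langle u,b^+-b^-\rangle=0$.
- Otherwise, cleanness and (4.3) bound the increase by $-\eta+2s\Lambda\le0$.

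For a good sample, the remaining $\omega$ have probability at most $\varepsilon+\theta/12\le2\varepsilon$. So $Z$ decreases by at least $s/3-4s\Lambda\varepsilon\ge0.29s$. □

### 4.3 Time Complexity

We first bound the probability of failure. Set $Z=0$ once the algorithm has stopped with a solution. By Lemma 4.1, stopping decreases $Z$ by at least $1$.

If $Z\le\Lambda/2$ at the beginning of a phase, then $P\le\Lambda$. Lemmas 4.3–4.5 then show that the expected decrease of $Z$ in this phase, conditional on the past, is at least

$$(1-3\varepsilon)\cdot0.29s-3\varepsilon\cdot2s\Lambda\ge s/5 .$$

Freeze the process when the algorithm stops or when $Z$ first exceeds $\Lambda/2$. The frozen process is a nonnegative supermartingale with initial value at most $\Lambda/8$. It exceeds $\Lambda/2$ with probability at most $1/4$. The expected number of phases before freezing is at most $5\Lambda/(8s)$. So the process is still unfrozen after $3\Lambda/s$ phases with probability at most $5/24$. A run therefore succeeds with probability greater than $1/2$, and we repeat runs until one succeeds.

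A run has polynomially many phases. It remains to check the numbers that occur in them.

A stretch at most doubles the largest absolute entry of $C$, and $|\det C|\ge1$ throughout. The exponent of the power of two applied to $u$ is thus bounded in absolute value by a polynomial $J$ in $n$ and $U$. All entries of $C$ are integer multiples of $s2^{-J}$, so $C$ is short. By Lemmas 3.1 and 3.3, each phase takes polynomially many operations.

The ellipsoid method sees only short numbers. Each interpolated price $q$ is a combination of at most $2n$ function values with short coefficients. The reduced costs, steps and output $r$ of $\mathrm{Estimate}(q)$ each involve at most two further values. At all times, $\tau$ is a short multiple of such an $r$, and $p=q+rz$ for the corresponding $q$ and a short $z$. Here $q=0$ is allowed. Hence the bit lengths stay polynomial for rational data.

Together with Lemma 2.3, this proves the main theorem.

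**Theorem 4.6.** *Let $\operatorname{dom}f\subseteq[-U,U]^n\cap\mathbf Z^n$. Given a pricing oracle for $f$, a bound $K$ on $|f|$ over $\operatorname{dom}f$, and $x\in\mathbf R^n$, a Las Vegas algorithm solves CCP with an expected number of operations polynomial in $n$ and $U$. For rational data, all numbers have bit length polynomial in $n$, $U$ and the largest bit length of $x$, $K$ and the values returned by the oracle.* □

**Corollary 4.7.** *With the same oracle and bound $K$, and within the same complexity, one can solve*

$$\min\Bigl\{\sum_a\lambda_af(a)\ \Bigm|\ \sum_a\lambda_aa=b,\ \lambda\ge0\Bigr\}$$

*and its dual for any $b\in\mathbf R^n$, or decide that it is infeasible or unbounded.*

*Proof.* Let $f_0$ agree with $f$, except that $f_0(0)=\min\{f(0),0\}$. Every basic solution has total weight less than $T=1+n\cdot n!\,U^n\|b\|_\infty$. Solve CCP for $f_0$ at $0$ and at $b/T$.

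The program is feasible if and only if the second instance is feasible. In that case, it is unbounded if and only if $\bar f_0(0)<0$.

Suppose that it is feasible and bounded, and let $(\lambda,p)$ solve the second instance. Then $T\lambda$, with the zero column dropped, is optimal. An optimal basic solution gives an optimal solution of the second instance with positive weight on the zero column. Hence $\min f_0[-p]=0$, and $p$ is dual optimal. □

For example, consider $n$ goods with real supplies and $k$ types of buyers with real masses. Type $i$ has an arbitrary valuation $v_i$ on sets of goods, with a known bound. A demand oracle returns a set $S$ maximizing $v_i(S)$ minus its price, together with $v_i(S)$.

The configuration linear program has the columns $(\chi_S,e_i)$ of cost $-v_i(S)$, where $\chi_S$ is the characteristic vector, and $n$ slack columns. Pricing takes $k$ demand queries. Corollary 4.7 solves this program in an expected number of operations polynomial in $n$ and $k$. For integer supplies and masses, the resulting prices are Walrasian whenever an equilibrium exists [3].

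## 5 M-convex Submodular Flow with Multiplicities

Let $V$ have $n$ elements. Let $f_1,\dots,f_k:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex functions with domains in $[-U,U]^V$ and conjugates $g_i$ on $\mathbf R^V$. Each is given by a value oracle and one point of its domain. No bound on the values is needed here. For real multiplicities $\mu_i\ge0$, put

$$F(x)=\min\Bigl\{\sum_i\mu_i\bar f_i(y_i)\ \Bigm|\ \sum_i\mu_iy_i=x,\ y_i\in\operatorname{conv}\operatorname{dom}f_i\Bigr\}.$$

We use the following facts from [21, Chapters 6, 8 and 10].

**(M1)** A point $a\in\operatorname{dom}f_i$ minimizes $f_i[-p]$ if and only if no point $a-\chi_u+\chi_v$ has a smaller value. The minimizers form an M-convex set. For $X\subseteq V$, a minimizer with the largest $a(X)$ can be found in a number of operations polynomial in $n$ and $U$.

**(M2)** The function $F$ has conjugate $\sum_i\mu_ig_i$ and is polyhedral M-convex. That is, for $y,y'\in\operatorname{dom}F$ and $u$ with $y(u)>y'(u)$, there is $v$ with $y(v)<y'(v)$ such that

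$$F(y)+F(y')\ge F(y-e)+F(y'+e)$$

for $e=\alpha(\chi_u-\chi_v)$ and all sufficiently small $\alpha>0$.

**(M3)** For integer $\mu_i$, the restriction of $F$ to $\mathbf Z^V$ is M-convex. It equals the infimal convolution of $\mu_i$ copies of each $f_i$.

Fix $x\in\operatorname{dom}F$, and let $\varphi(p)=\sum_i\mu_ig_i(p)-\langle p,x\rangle$. This function is bounded below. Its subdifferential $\partial\varphi(p)$ is the base polyhedron of the submodular function

$$\rho_p(X)=\sum_i\mu_i\max\{a(X)\mid a\in\arg\min f_i[-p]\}-x(X),$$

and $\rho_p(V)=0$. The point $y$ of minimum Euclidean norm in $\partial\varphi(p)$ can be computed in strongly polynomial time [11, 14]. Each lower level set $W$ of $y$ satisfies $y(W)=\rho_p(W)$ [11].

As in [15], we raise the potential on one side of a cut. The cut is chosen by the largest-gap rule used for matrix and frame scaling [17, 6]. Suppose that $y\ne0$. Sort its entries, let $\sigma$ be the largest gap between consecutive ones, and let $W$ be the set of elements below that gap. Replace $p$ by $p'=p+t\chi_W$, where $t$ is the least nonnegative number with

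$$\rho_{p+t\chi_W}(W)\ge y(W)+\sigma/2. \tag{5.1}$$

**Lemma 5.1.** *The step $t$ exists and can be found in a number of operations polynomial in $n$, $k$ and $U$. Some $y'\in\partial\varphi(p')$ satisfies $\|y'\|_2^2\le(1-1/(2n^3))\|y\|_2^2$.*

*Proof.* The left side of (5.1) is the right derivative of $\varphi(p+t\chi_W)$. It equals $y(W)$ at $t=0$ and is eventually nonnegative. Since $y(V)=0$, we have $y(W)\le-\sigma|W||V\setminus W|/n\le-\sigma/2$. So $t$ exists and is positive.

To find $t$, let $a$ be a minimizer of $f_i[-p]$ with the largest $a(W)$. By (M1), it remains a minimizer exactly up to the step

$$\min\{f_i[-p](a-\chi_u+\chi_v)-f_i[-p](a)\mid u\notin W,\ v\in W\}.$$

If this step is finite, the slope of $g_i$ increases there by at least one. We can thus list the at most $2nU$ breakpoints of each type, and $t$ is among them.

The left derivative at $t$ is less than $y(W)+\sigma/2$. Hence some $y'\in\partial\varphi(p')$ has $y'(W)=y(W)+\sigma/2$. Choose one nearest to $y$ in the $\ell_1$-norm. We claim that $y'\ge y$ on $W$ and $y'\le y$ outside $W$.

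Put $F_x=F(x+\cdot)$, so that $\partial\varphi(p)=\arg\min F_x[-p]$. If the claim fails, apply (M2) at an offending coordinate, interchanging $y$ and $y'$ if that coordinate is outside $W$. This gives $e=\alpha(\chi_u-\chi_v)$ with $y(u)>y'(u)$, $y(v)<y'(v)$, $e(W)\ge0$ and

$$F_x[-p](y-e)+F_x[-p'](y'+e)\le F_x[-p](y)+F_x[-p'](y')-t\,e(W).$$

Both terms involving $F_x$ on the right are minimum values. So $e(W)=0$ and $y'+e\in\partial\varphi(p')$. For small $\alpha$, this contradicts the choice of $y'$.

Thus $y'-y$ moves a total amount $\sigma/2$ across the gap. It follows that $\langle y,y'-y\rangle\le-\sigma^2/2$ and $\|y'-y\|_2^2\le\sigma^2/2$. Hence $\|y'\|_2^2\le\|y\|_2^2-\sigma^2/2$. Finally, $\sigma\ge\|y\|_\infty/n$, so $\sigma^2\ge\|y\|_2^2/n^3$. □

**Lemma 5.2.** *For $x\in\operatorname{dom}F$, a minimizer of $\varphi$, and hence $F(x)=-\min\varphi$, can be found deterministically in a number of operations polynomial in $n$, $k$ and $U$. For rational data, all numbers have polynomial size.*

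*Proof.* A price $p$ minimizes $\varphi$ if and only if $(x,\mu)$ lies in the cone generated by the vectors $(a,e_i)$ with $a\in\arg\min f_i[-p]$. The condition $x\in\operatorname{dom}F$ is membership in the analogous cone with $a\in\operatorname{dom}f_i$.

By Cramer's rule, each of these cones is described by inequalities with integer coefficients of absolute value at most $(n+k)!\,U^{n+k}$. Theorem 2.1 therefore replaces $(x,\mu)$ by an integer vector of bit length polynomial in $n$, $k$ and $\log U$. The replacement preserves feasibility and the set of minimizers.

Starting from $p=0$, repeat the step (5.1) until $y=0$. The function $\rho_p$ is now integer-valued. If $y\ne0$, then some $X$ has $\rho_p(X)\le-1$, and so $\|y\|_2^2\ge1/n$. Initially, $\log\|y\|_2$ is polynomially bounded. By Lemma 5.1, polynomially many steps suffice.

Each step length is an integer combination, with polynomially bounded coefficients, of entries of $p$ and polynomially many function values. This gives the bound on the sizes. □

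Now let $(V,A)$ be a directed graph with real capacity bounds $\underline c\le\overline c$ and real arc costs $d$. Write $\partial\xi(v)$ for the net outflow of a flow $\xi$ at $v$.

**M-convex submodular flow problem with multiplicities**

$$\text{Minimize }\sum_{e\in A}d(e)\xi(e)+F(\partial\xi)\quad\text{subject to}\quad\underline c\le\xi\le\overline c .$$

By (M3), for integer multiplicities, capacities and flows this is the problem of [15] with a convolution as the boundary cost.

**Theorem 5.3.** *Let $f_1,\dots,f_k$ be M-convex functions with domains in $[-U,U]^V$, each given by a value oracle and a point of its domain. If the above problem is feasible, an optimal flow and an optimal potential can be found deterministically in a number of operations polynomial in $n$, $|A|$, $k$ and $U$. For rational data, all numbers have polynomial size. The flow is integral if $\mu$, $\underline c$ and $\overline c$ are integral.*

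*Proof.* Regard each arc $e=(u,v)$ as a further type, with multiplicity $\overline c(e)-\underline c(e)$. Its function takes the value $0$ at $0$, the value $d(e)$ at $\chi_v-\chi_u$, and $+\infty$ elsewhere. This function is M-convex. The flow problem becomes the evaluation of the enlarged convolution at $x=\partial\underline c$. Lemma 5.2 gives an optimal $p$.

By complementary slackness, a flow within the capacity bounds is optimal if and only if the following hold.

- On each arc $e=(u,v)$, it equals $\underline c(e)$ if $d(e)+p(u)-p(v)>0$, and it equals $\overline c(e)$ if this quantity is negative.
- Its boundary lies in the base polyhedron $\sum_{i\le k}\mu_i\operatorname{conv}\arg\min f_i[-p]$.

This is a submodular flow feasibility problem, and (M1) lets us evaluate its submodular function. It can be solved in strongly polynomial time, with an integral solution for integral data [9, 14]. □

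## 6 Lower Bounds

We finally show that Theorem 4.6 needs both the randomization and a dependence on $U$ that is at least linear. The bounds count only oracle calls.

**Theorem 6.1.** *Let $n$ be even, $x=(1/2,\dots,1/2)$ and $K=n^2$. Every deterministic algorithm that computes $\bar f(x)$ for rational functions on $\{0,1\}^n$ needs at least $\frac12\binom n{n/2}$ pricing and value queries in the worst case. This holds even if $-f$ is, up to an affine function, a monotone submodular valuation.*

*Proof.* Write $|a|$ for the number of ones in $a$. Set $f(a)=(|a|-n/2)^2$ when $|a|\ne n/2$. The values on the middle layer will lie in $(-1/2,1/2)$. Then $n|a|+n^2/4-f(a)$ is monotone and submodular, and it vanishes at $0$.

An adversary maintains a set $R$ of points whose values are fixed. Initially, $R$ is the complement of the middle layer. It also maintains a nonempty open set $O$ of affine functions $\ell$ with the following properties.

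- We have $|\ell|<1/2$ on the cube and $\ell<f$ on $R$.
- Setting $f=\ell$ outside $R$ is consistent with all answers so far.

On a pricing query $p$, choose a rational $\ell\in O$ for which the numbers $\ell(a)-\langle p,a\rangle$ $(a\notin R)$ are distinct and differ from $\min_Rf[-p]$. Answer with a minimizer $a$ for the resulting function. Shrink $O$ to a neighborhood of $\ell$ on which all other points outside $R$ remain strictly worse than this answer.

If $a\notin R$, also fix $f(a)=\ell(a)$, add $a$ to $R$, and keep only those $\ell'\in O$ with $\ell'(a)<\ell(a)$. A value query at $a\notin R$ is handled by this last step, using any rational $\ell\in O$. Earlier answers constrain each unfixed value separately, so both properties are preserved.

After fewer than $\frac12\binom n{n/2}$ queries, some complementary pair of points is still outside $R$. For every $\ell\in O$, the corresponding function satisfies $f\ge\ell$, with equality on that pair. Hence $\bar f(x)=\ell(x)$. This value is not constant on $O$. □

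**Theorem 6.2.** *Let $n=1$, $x=0$ and $K=2U$. No randomized algorithm that makes fewer than $U$ pricing calls, and has no other access to $f$, computes $\bar f(0)$ with probability at least $1/2$ on every instance.*

*Proof.* Let $D$ be a large integer. Choose $q_1,\dots,q_U$ independently and uniformly from $\{0,\dots,D-1\}$, and put $s_k=\sum_{j\le k}q_jD^{-j}$. For $0\le k<U$, the columns of *level* $k$ are $a=\pm(U-k)$, with $f(a)=as_k+UD^{-k}$. The column $0$ has level $U$, and $f(0)=-q_UD^{-U}$. The oracle breaks ties by a fixed order.

On level $k<U$, the best value of $pa-f(a)$ is $(U-k)|p-s_k|-UD^{-k}$. This is negative at $p=s_U$. So the column $0$ is optimal at that price, and $\bar f(0)=-q_UD^{-U}$.

On every level greater than $k$, the value is at most $(U-k-1)|p-s_k|+UD^{-k}$. The answer to a query therefore has level at most $k$ unless $|p-s_k|\le2UD^{-k}$.

Run the algorithm against a modified oracle that answers its $k$-th call using only levels at most $k$. The $k$-th query then depends only on the coins and on $q_1,\dots,q_{k-1}$. It lies within $2UD^{-k}$ of $s_k$ with probability at most $(4U+1)/D$. So the modified run equals the true run, except with probability at most $U(4U+1)/D$.

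The output of the modified run is independent of $q_U$. The success probability of the true run is thus at most $(U(4U+1)+1)/D$, which is less than $1/2$ for large $D$. □

## References

[1] Altschuler, J. M., Boix-Adserà, E. (2023): Polynomial-time algorithms for multimarginal optimal transport problems with structure. Math. Program. **199**, 1107–1178

[2] Beier, R., Vöcking, B. (2006): Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881

[3] Bikhchandani, S., Mamer, J. W. (1997): Competitive equilibrium in an exchange economy with indivisibilities. J. Econ. Theory **74**, 385–413

[4] Clarkson, K. L. (1995): Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499

[5] Cunningham, W. H. (1984): Testing membership in matroid polyhedra. J. Comb. Theory, Ser. B **36**, 161–188

[6] Dadush, D., Ramachandran, A. (2024): Strongly polynomial frame scaling to high precision. Proc. SODA 2024

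[7] Dadush, D., Végh, L. A., Zambelli, G. (2022): On finding exact solutions of linear programs in the oracle model. Proc. SODA 2022

[8] Dunagan, J., Vempala, S. (2008): A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. **114**, 101–114

[9] Frank, A. (1984): Finding feasible vectors of Edmonds-Giles polyhedra. J. Comb. Theory, Ser. B **36**, 221–239

[10] Frank, A., Tardos, É. (1987): An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65

[11] Fujishige, S. (1980): Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. **5**, 186–196

[12] Grötschel, M., Lovász, L., Schrijver, A. (1988): Geometric Algorithms and Combinatorial Optimization. Springer-Verlag

[13] Hochbaum, D. S. (1994): Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Math. Oper. Res. **19**, 390–409

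[14] Iwata, S., Fleischer, L., Fujishige, S. (2001): A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**, 761–777

[15] Iwata, S., Moriguchi, S., Murota, K. (2003): A capacity scaling algorithm for M-convex submodular flow. METR 2003-42, University of Tokyo

[16] Klivans, A. R., Spielman, D. A. (2001): Randomness efficient identity testing of multivariate polynomials. Proc. STOC 2001

[17] Linial, N., Samorodnitsky, A., Wigderson, A. (2000): A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica **20**, 545–568

[18] Maggiar, A., Candogan, O. (2026): Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley-Folkman decomposition. arXiv:2611.27732

[19] Mulmuley, K., Vazirani, U. V., Vazirani, V. V. (1987): Matching is as easy as matrix inversion. Combinatorica **7**, 105–113

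[20] Murota, K. (1996): Valuated matroid intersection, II: algorithms. SIAM J. Discrete Math. **9**, 562–576

[21] Murota, K. (2003): Discrete Convex Analysis. SIAM, Philadelphia

[22] Nisan, N., Segal, I. (2006): The communication requirements of efficient allocations and supporting prices. J. Econ. Theory **129**, 192–224

[23] Paes Leme, R., Wong, S. C. (2015): Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032

[24] Tardos, É. (1986): A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**, 250–256
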